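# Frame-Independent Association: Existence, Uniqueness and Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Tobler asked for methods of spatial analysis whose conclusions do not depend on the zones used to report the data. We determine when the association between two stationary planar fields with short memory can be measured in this way, allowing the zones to be drawn by someone who has seen both fields. The map has about $n^2$ zones of linear size about $\delta$. (A) One explicit statistic of the zonal data estimates the zero-frequency coherence with error $O(w/(\log n)^{3/4})$, simultaneously over all zonings. Here $w=1$ for convex zones, $w=(\log\delta)^{3/4}$ for zones of bounded isoperimetric ratio, and $w=\delta$ for zones of unrestricted shape. The fields need not be Gaussian. (B) All three rates are minimax. Below them, fields with correlations $\rho$ and $-\rho$ can be made to produce the same zones and exactly the same zone means. (C) For non-degenerate Gaussian fields, every unit-free parameter that can be recovered independently of the zoning is a function of the zero-frequency coherence.

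**Keywords:** modifiable areal unit problem; frame independence; coherence; minimax estimation; greedy lattice animal; Gaussian coupling

## 1 Introduction

### 1.1 The problem

An analyst receives a map divided into zones, together with the means of two variables in each zone. Openshaw & Taylor (1979) showed that the correlation of these means depends heavily on where the boundaries lie. Tobler (1989) replied that the fault lies with the statistic, and called for *frame-independent* methods. Is there a measure of association, computable from zonal data, that the person drawing the zones cannot influence?

### 1.2 What is known and what is missing

Huang (2026a) separates three situations.

- Unconstrained zonings that depend on the data can give the zonal correlation any value.
- Zones that are small compared with the variation length of the fields leave the correlation almost unchanged.
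- For stationary fields and zonings independent of them, the design-level correlation tends to the zero-frequency coherence as the zones grow.

That paper also proves that exact invariance over all zonings leaves only functions of the mean (its Theorem 5.5), and reads this as ruling out Tobler's programme.

The theorem, however, concerns statistics that discard the locations of the zones. Moreover, the three situations omit a central case: zones that are compact, large enough to contain most of the variation, and drawn with knowledge of the data. The ordinary zonal correlation fails there even for congruent rectangles (Example 3.1). Three questions remain.

**Does any statistic succeed?** It must work on one realization and for every admissible zoning.

**How accurate can it be?** The answer should say how much protection each notion of compactness provides.

**What can it measure?** There might be many frame-independent notions of association, or essentially one.

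### 1.3 Approach

Averaging within zones moves mass only locally. It therefore changes the total over a large region by at most a multiple of the region's perimeter. In the plane, the random fluctuation of the total over a square is also proportional to its perimeter, so taking larger squares does not overcome this error.

We instead maximize the ratio of excess to perimeter over *all* regions of a coarse grid. This maximum is concentrated and has order $\sigma(\log n)^{3/4}$, where $\sigma^2$ is the long-run variance. A zoning changes it by only $O(w)$. This gives an estimate of scale, and polarization gives an estimate of correlation.

For the converse, we couple two fields so that their difference contains a *gate* on every edge of a square grid. A gate is a local pattern that lets a small change of boundary transfer an adjustable amount between neighbouring zones. A network flow prescribes the amounts, and a fixed-point theorem sets all gates at once. The difference then integrates to zero on every zone.

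### 1.4 Main results

The study region is a square of side $n\delta$. Zones have diameter at most $\Lambda\delta$ and area at least $\delta^2/\Lambda$, for a fixed $\Lambda\ge5$. We consider three nested classes, each with a weight $w$.

| Further condition on the zones | $w$ | Uniformly consistent estimation as $n\to\infty$ |
|---|---|---|
| none | $\delta$ | if and only if $\delta=o((\log n)^{3/4})$ |
| perimeter at most $\Lambda\delta$ | $(\log\delta)^{3/4}$ | if and only if $\log\delta=o(\log n)$ |
| convex, perimeter at most $\Lambda\delta$ | $1$ | always |

The fields belong to the short-memory class $\mathcal P_K$ of Section 3.1, and $\rho_\infty$ denotes their zero-frequency coherence. Let $\mathcal R(n,\delta)$ be the smallest expected absolute error for $\rho_\infty$ that a statistic can guarantee against every such field and every data-dependent choice of zoning in the class.

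**Main Theorem.** Let $K\ge K_0$, $\delta\ge\delta_0$ and $n\ge n_0(K,\Lambda)$, where $K_0$ and $\delta_0$ are absolute constants.

**(A) Existence.** The statistic $\hat\rho$ in (4.2) satisfies, in each class,
$$\mathbb E\sup_{\text{zonings}}|\hat\rho-\rho_\infty|\le\frac{Cw}{(\log n)^{3/4}}.$$
It uses only the zones and their means, and is the same for all three classes (Theorem 4.1).

**(B) Optimality.** In each class,
$$\mathcal R(n,\delta)\asymp\min\Big\{1,\frac{w}{(\log n)^{3/4}}\Big\},$$
with constants depending only on $K$ and $\Lambda$. If $n\to\infty$ and $w/(\log n)^{3/4}\to\infty$, then $\mathcal R\to1$, the risk of always reporting zero. The lower bounds already hold for a Gaussian intrinsic correlation model and zones that are simple polygons (Theorem 5.1, Corollary 5.2).

**(C) Uniqueness.** Every continuous function of the mean and the long-run covariance matrix is frame independent over convex zonings. On non-degenerate Gaussian fields, a frame-independent parameter can depend on nothing else. If it is also free of units, it is a function of $\rho_\infty$ (Theorem 6.1).

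**Completeness.** The external results used in the proofs are stated as (S1)–(S7) in Section 3.1.

### 1.5 Organization

Section 2 describes earlier work and Section 3 gives the model and preliminary estimates. Parts (A), (B) and (C) are proved in Sections 4, 5 and 6. Section 7 discusses consequences and limitations.

## 2 Related work

### 2.1 Frame independence and zoning

Tobler (1989) suggested coherence as a replacement for the correlation coefficient. The role of frequency zero for large data-independent zones appears in Huang (2026a, Theorem 8.15). Huang (2026b) proves non-identification of regression effects under spatial confounding on a fixed lattice. Alexeev & Mixon (2018) show that compact electoral districts can exploit random fluctuations in votes. These works do not ask how well an arbitrary statistic can resist a data-dependent zoning.

### 2.2 Discrepancy relative to perimeter

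The exponent $3/4$ comes from the matching theorem of Leighton & Shor (1989); see also Talagrand (2021). We use the Gaussian lattice version in Ding & Wirth (2023). Cheng, Otto & Palmieri (2026) establish leading-order asymptotics for a polygonal version.

The multiscale curve in Lemma 5.5 adapts the constructions of Leighton & Shor and Ding & Wirth, including the latter's use of disjoint test regions. Otto, Palmieri & Wagner (2025) study the corresponding problem for graphs of functions.

### 2.3 Transport and robust estimation

Dereudre et al. (2024), Klatt et al. (2025) and Lotz & Klatt (2026) study when stationary transport preserves the asymptotic variance of a point process or random measure. These are the closest population-level analogues of part (A). Our zonings need not be stationary, and only one finite map is observed.

Forming a correlation from a robust scale is the device of Gnanadesikan & Kettenring (1972). Proving a lower bound by perturbing two models to a common observation is standard in robust statistics; see Donoho & Liu (1988).

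### 2.4 Position of this paper

To our knowledge, no association statistic was previously known to be consistent uniformly over data-dependent convex zonings of arbitrary scale, and no minimax rate was known for this problem. The new ingredients are the use of the perimeter-normalized maximum as a scale estimate for zonal data, and the exact construction of a common map for two different fields.

## 3 Setting and preliminaries

### 3.1 Fields, zonings and mapmakers

For a field $U$ on $\mathbb R^2$, write $U(f)=\int fU$ and $U(B)=U(\mathbf 1_B)$. The sub-Gaussian norm is
$$\|\xi\|_{\psi_2}=\inf\{t>0:\mathbb Ee^{|\xi|^2/t^2}\le2\}.$$
A field is *$r$-dependent* if its restrictions to any two sets at distance at least $r$ are independent.

**Definition (fields).** The pair $Z=(X,Y)$ belongs to $\mathcal P_K$ if the following hold.

- **(F1)** $Z=m+\sum_{j\ge0}Z_j$, where $m\in\mathbb R^2$ and the $Z_j$ are measurable, centred and jointly strictly stationary. Moreover $(Z_0,\dots,Z_j)$ is $2^j$-dependent and $\|Z_j(0)\|_{\psi_2}\le K8^{-j}$.
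- **(F2)** The long-run covariance matrix $\Sigma=\int\operatorname{Cov}(Z(h),Z(0))\,dh$ has diagonal entries at least $1/K$.

The integral converges by Lemma 3.2. Since $\Sigma$ is proportional to the spectral density matrix at the origin, the zero-frequency coherence is
$$\rho_\infty=\Sigma_{XY}/\sqrt{\Sigma_{XX}\Sigma_{YY}}.$$

Condition (F1) holds, for some $K$, for bounded stationary fields of finite range. It also holds for Lipschitz functions of Gaussian moving averages whose kernels have $L^2$ norm $O(r^{-3})$ outside radius $r$: truncate the kernel dyadically and take centred differences.

**The reference model.** Fix a smooth radial probability density $a$ supported in the disc of radius $1/2$. For independent white noises $W_1,W_2$, let $P_{\rho,\mu}$ be the law of
$$X=a*W_1,\qquad Y=\mu+a*\big(\rho W_1+\sqrt{1-\rho^2}\,W_2\big).\tag{3.1}$$
These fields are smooth and $1$-dependent, and belong to $\mathcal P_{K_0}$ for an absolute $K_0$. They follow the intrinsic correlation model. Both their fine-scale correlation and $\rho_\infty$ equal $\rho$.

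**Definition (zonings and risk).** Let $L=n\delta$ and $D=[0,L]^2$. The *cells* are the $n^2$ grid squares of side $\delta$. Fix a row of the table in Section 1.4. An *admissible zoning* is a partition of $D$, up to null sets, into Borel sets satisfying the size conditions and the condition of that row. Its number $k$ of zones satisfies
$$n^2/\Lambda^2\le k\le\Lambda n^2.$$

The *zonal data* are the zones and the means of $Z$ over them. A *statistic* is a measurable function of these data. A *mapmaker* is any joint law of the field and a random admissible zoning. Thus
$$\mathcal R(n,\delta)=\inf_{\hat\theta}\ \sup_{Z\in\mathcal P_K}\ \sup_{\text{mapmakers}}\mathbb E|\hat\theta-\rho_\infty|.$$

Throughout, $\delta\ge\delta_0$ and $n\ge n_0$. Positive constants $c,C$ depend at most on $K$ and $\Lambda$.

**Example 3.1 (the zonal correlation fails).** Take the independent fields $P_{0,0}$ and cut each cell in half, horizontally or vertically. For each field, the cell total and the two contrasts between halves are independent Gaussians. Their variances, divided by $\delta^2$, tend to $1$ as $\delta\to\infty$.

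Choose the cut with the larger product of the $X$ and $Y$ contrasts. For independent standard normals, $\xi_1\eta_1-\xi_2\eta_2$ is standard Laplace, so $\mathbb E\max(\xi_1\eta_1,\xi_2\eta_2)=1/2$. The choice does not change the mean squared contrast of either field, since negating the other field reverses it. By the law of large numbers, the zonal correlation tends to $\frac{1/2}{1+1}=\frac14$ as $n\to\infty$ and then $\delta\to\infty$. The opposite choice gives $-\frac14$.

**Standard results used without proof.** For (S1)–(S3), see Vershynin (2018) and Talagrand (2021).

- **(S1)** Independent centred variables satisfy $\|\sum\xi_i\|_{\psi_2}^2\le C\sum\|\xi_i\|_{\psi_2}^2$. Any $N$ variables satisfy $\|\max|\xi_i|\|_{\psi_2}\le C\sqrt{\log 2N}\max\|\xi_i\|_{\psi_2}$. A $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$ and, after centring, $\psi_2$ norm at most $C$.

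- **(S2)** (Dudley.) If a separable process vanishes at one index and $\|\xi_s-\xi_t\|_{\psi_2}\le d(s,t)$, then $\|\sup|\xi_t|\|_{\psi_2}\le C\int_0^{\operatorname{diam}}\sqrt{\log 2N(\varepsilon)}\,d\varepsilon$, where $N(\varepsilon)$ is the covering number. For convex subsets of the unit square with $d(B,B')=|B\triangle B'|^{1/2}$, one has $\log N(\varepsilon)\le C/\varepsilon$ (Bronshtein 1976).

- **(S3)** (Talagrand.) Suppose a random vector $\xi$ satisfies $\|\langle\xi,t\rangle\|_{\psi_2}\le|t|$ for all $t$. Then $\|\max_{t\in T}|\langle\xi,t\rangle|\|_{\psi_2}\le C\,\mathbb E\max_{t\in T}|\langle g,t\rangle|$ for every finite $T$, where $g$ is standard Gaussian.

- **(S4)** Let $[M]=\{1,\dots,M\}$, and let $\partial A$ be the set of edges of $\mathbb Z^2$ with exactly one endpoint in $A$. For independent standard normals $g_i$ and $M\ge2$,
$$\mathbb E\max_{\emptyset\ne A\subseteq[M]^2}\frac{|\sum_{i\in A}g_i|}{|\partial A|}\asymp(\log M)^{3/4}.$$
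For connected sets this is Ding & Wirth (2023, Theorem 1.6, Proposition 2.2 and equation (11), in the arXiv numbering). Splitting $A$ into components shows that disconnected sets do not increase the maximum.

- **(S5)** If $\xi_1,\dots,\xi_N$ are i.i.d. and centred with variance $v^2>0$, then $N^{-1/2}\sum\xi_i$ is within $L^1$ Wasserstein distance $\mathbb E|\xi_1|^3/(v^2\sqrt N)$ of $\mathcal N(0,v^2)$ (Goldstein 2010).

- **(S6)** If $f$ has total variation $|Df|<\infty$ on $\mathbb R^2$ and $f_q$ are its averages on unit grid squares, then $\sum_{q\sim q'}|f_q-f_{q'}|+\sum_q\|f-f_q\|_{L^2(q)}\le C|Df|$. These are the translation and Sobolev–Poincaré inequalities (Ambrosio, Fusco & Pallara 2000).

- **(S7)** On a finite graph, a function $b$ of total sum zero is the divergence of a flow bounded by $\kappa$ if $|\sum_Ab|$ is at most $\kappa$ times the number of edges leaving $A$, for every $A$ (Gale 1957). A continuous map $\Phi:[-1,1]^N\to\mathbb R^N$ with $\pm\Phi_i\ge0$ on $\{t_i=\pm1\}$ has a zero (Poincaré–Miranda; see Kulpa 1997).

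### 3.2 Block sums

Let $U$ be a linear combination of the components of $Z-m$ with coefficients at most $1$ in absolute value. Let $U_j$ be the same combination of $Z_j$. For $r\ge1$ put $U^r=\sum_{2^j\le r}U_j$, an $r$-dependent field.

**Lemma 3.2.**

(a) For bounded $f$ of compact support,
$$\|U(f)\|_{\psi_2}\le C\|f\|_2,\qquad\|(U-U^r)(f)\|_{\psi_2}\le Cr^{-2}\|f\|_2.$$
Pointwise, $\|U(s)-U^r(s)\|_{\psi_2}\le Cr^{-3}$.

(b) $|\operatorname{Cov}(U(h),U(0))|\le C(1+|h|)^{-3}$. If $\sigma^2$ is the integral of this covariance and $R$ is an axis-parallel square of side $b\ge1$, then
$$|b^{-2}\operatorname{Var}U(R)-\sigma^2|\le Cb^{-1/2}.$$

*Proof.* (a) Tile the plane by squares of side $2^j$. Use four colours so that squares of one colour are at distance at least $2^j$. On each square $R$,
$$\|U_j(f\mathbf 1_R)\|_{\psi_2}\le C8^{-j}\|f\|_{L^1(R)}\le C4^{-j}\|f\|_{L^2(R)}.$$
Applying (S1) to each colour gives $\|U_j(f)\|_{\psi_2}\le C4^{-j}\|f\|_2$. Now sum over $j$. The pointwise bound follows directly from (F1).

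(b) For $|h|\ge1$, compare $U$ with $U^{|h|}$, whose covariance at $h$ vanishes. This gives the first claim. The normalized variance is the integral of the covariance against $(1-|h_1|/b)_+(1-|h_2|/b)_+$. This weight differs from $1$ by at most $(2|h|/b)^{1/2}$, which gives the second. ∎

### 3.3 The scan seminorm

For $v\in\mathbb R^{[M]^2}$ with average $\bar v$, put
$$S_0(v)=\max_{\emptyset\ne A\subseteq[M]^2}\frac{|\sum_{i\in A}v_i|}{|\partial A|},\qquad S(v)=S_0(v-\bar v\mathbf 1).$$

**Lemma 3.3.**

(a) $S$ is a seminorm that vanishes on constants, with $S(v)\le|v|/4$ and $S(v)\le2S_0(v)$.

(b) If $g$ is centred Gaussian with covariance at most $I$, then $\mathbb ES(g)\le C(\log M)^{3/4}$ and $\|S(g)-\mathbb ES(g)\|_{\psi_2}\le C$. If the covariance is also at least $I/9$ and $M$ is large, then $\mathbb ES(g)\ge c(\log M)^{3/4}$.

(c) The vector $v-\bar v\mathbf 1$ is the divergence of a flow on the grid graph $[M]^2$ bounded by $7S(v)$.

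*Proof.* (a) The lattice isoperimetric inequality $|\partial A|\ge4|A|^{1/2}$ gives $S_0(v)\le|v|/4$. Hence $S(v)\le|v|/4$ and $S_0(\mathbf 1)\le M/4$. Taking $A=[M]^2$ gives $|\bar v|\le4S_0(v)/M$, and so $S\le2S_0$.

(b) Adding an independent centred Gaussian vector cannot decrease the expectation of a convex function. Thus (S4) gives both expectation bounds for $S_0$. Moreover $\mathbb E|S(g)-S_0(g)|\le M\,\mathbb E|\bar g|/4\le1/4$. Concentration follows from (a) and (S1).

(c) Let $\partial'A$ consist of the edges of $\partial A$ inside $[M]^2$. By (S7) and complementation, it suffices to prove $|\partial A|\le7|\partial'A|$ when $|A|\le M^2/2$.

A row or column that meets $A$ but is not contained in it contributes at most two outer edges and at least one inner edge. At most $M/2$ rows and $M/2$ columns are contained in $A$, and they contribute at most $2M$ outer edges. If there is such a full line, at least $M/2$ perpendicular lines meet $A$ without being full, so $|\partial'A|\ge M/2$. There are therefore at most $6|\partial'A|$ outer edges. ∎

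## 4 Existence: one statistic for all zonings

This section defines the statistic, evaluates its scale estimate before aggregation, and bounds the change that any admissible zoning can cause.

### 4.1 The statistic

Given $k$ zones, let $M$ be the least power of two that is at least $\max(2,k^{1/60})$, and put $\ell=L/(M+1)$. The tent functions
$$\varphi_i(s)=(1-|s_1/\ell-i_1|)_+\,(1-|s_2/\ell-i_2|)_+,\qquad i\in\mathbb Z^2,$$
sum to one. Those with $i\in[M]^2$ are supported in $D$. For a scalar field $U$, let $\tilde U$ be the function equal on each zone to the zone mean of $U$. Put
$$u_i=U(\varphi_i)/\ell,\qquad\tilde u_i=\tilde U(\varphi_i)/\ell\qquad(i\in[M]^2).\tag{4.1}$$

The vectors $\tilde x,\tilde y$ obtained from $X,Y$ are computable from the zonal data. Define
$$\hat\rho=\frac{S_+^2-S_-^2}{S_+^2+S_-^2},\qquad S_\pm=S\Big(\frac{\tilde x}{S(\tilde x)}\pm\frac{\tilde y}{S(\tilde y)}\Big),\tag{4.2}$$
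with $\hat\rho=0$ if $S(\tilde x)S(\tilde y)=0$. The denominator is positive because $S_++S_-\ge2$. The statistic is unchanged by increasing affine changes of $X$ or $Y$.

**Theorem 4.1.** Let $Z\in\mathcal P_K$. There is a random variable $\Delta$, depending only on the field, such that $|\hat\rho-\rho_\infty|\le\Delta$ for every admissible zoning and
$$\mathbb E\Delta\le Cw/(\log n)^{3/4}.$$

For given $n$ there are at most $C$ possible values of $M$, all of order $n^{1/30}$. Until Section 4.5 we fix one of them, and take $U$ and $\sigma$ as in Lemma 3.2.

### 4.2 Before aggregation

For a white noise $W$, let $g_i=W(\varphi_i)/\ell$ and $s_M=\mathbb ES(g)$. The covariance of $g$ is the tensor square of the tridiagonal matrix with entries $(\frac16,\frac23,\frac16)$. It lies between $I/9$ and $I$, so Lemma 3.3 gives
$$s_M\asymp(\log n)^{3/4}.\tag{4.3}$$

**Proposition 4.2.** $\mathbb E|S(u)-\sigma s_M|\le C$.

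*Proof.* By Lemma 3.3(a),(b), it suffices to couple $u$ and $g$ with $\mathbb E|u-\sigma g|\le C$. Divide $D$ into $M^4$ squares $R$ of side $b=L/M^2$.

*Step 1: Gaussian approximation of block sums.* Put $p=\lfloor b^{1/2}\rfloor$ and $r=b^{1/4}$. Divide each $R$ into $p^2$ equal squares, and shrink each concentrically to a square $R'$ of side $b'=b/p-r$. All the shrunken squares are at mutual distance at least $r$. The variables $U^r(R')/b'$ are therefore i.i.d. By Lemma 3.2 their third absolute moments are bounded, and their standard deviation $v$ satisfies $|v-\sigma|\le Cb^{-1/8}$. Let
$$\zeta_R=\frac1{pb'}\sum_{R'\subset R}U^r(R').$$

The functions $\mathbf 1_R/b$ and $\sum_{R'\subset R}\mathbf 1_{R'}/(pb')$ are unit vectors in $L^2$ with inner product $pb'/b\ge1-b^{-1/4}$. Lemma 3.2(a) gives $\mathbb E|U(R)/b-\zeta_R|\le Cb^{-1/8}$.

By (S5), the Wasserstein distance from $\zeta_R$ to $\mathcal N(0,v^2)$ is at most $\min\{2v,C/(v^2p)\}\le Cp^{-1/3}$. The $\zeta_R$ are independent, so they can be coupled separately to independent normals. On an enlarged probability space we obtain a white noise $W$ with
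$$\mathbb E|U(R)-\sigma W(R)|\le Cb^{7/8}\quad\text{for every }R.$$

*Step 2: passage to the tents.* Let $\varphi_i^\flat$ equal the average of $\varphi_i$ on each $R$. The tent is $(2/\ell)$-Lipschitz with support of area $4\ell^2$, and $b\le\ell$. Hence $\|\varphi_i-\varphi_i^\flat\|_2\le Cb$. Replacing $\varphi_i$ by $\varphi_i^\flat$ changes each of $u$ and $g$ by at most $CMb/\ell\le C$ in expected Euclidean norm.

Since $\sum_i\varphi_i^\flat\le1$, the remaining difference has expected $\ell^1$ norm at most
$$CM^4b^{7/8}/\ell\le CM^3b^{-1/8}\le CM^{13/4}n^{-1/8}\le C.\qquad∎$$

### 4.3 The freedom in one zone

For a cell $Q$, let $Q^*$ be the concentric square of side $(2\Lambda+1)\delta$. It contains every admissible zone that meets $Q$.

**Lemma 4.3.** Let $\chi$ be a deterministic function on $Q^*$ that is bounded by $C$ and $(C/\delta)$-Lipschitz. Then
$$\Big\|\sup_B|U(\chi\mathbf 1_B)|\Big\|_{L^2}\le C\delta w,$$
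where $B$ ranges over the admissible zones contained in $Q^*$.

*Proof.* Almost surely $U\in L^2(Q^*)$, so the supremum can be taken over a countable family dense in $L^2$.

*Unrestricted shapes.* The supremum is at most $C\int_{Q^*}|U|$, whose $L^2$ norm is at most $C\delta^2$.

*Convex zones.* By Lemma 3.2(a), the increments have $\psi_2$ norm at most $C|B\triangle B'|^{1/2}$. After scaling, (S2) gives the bound $C\delta\int_0^1\varepsilon^{-1/2}\,d\varepsilon$.

*Bounded perimeter.* The function $f=\chi\mathbf 1_B$ has $|Df|\le C\delta$. Let $v=(U(q))_q$, where $q$ ranges over the unit squares of a lattice box of side at most $C\delta$ that covers $Q^*$. Decomposing $(f_q)$ into its positive and negative level sets gives
$$\Big|\sum_qf_qv_q\Big|\le S_0(v)\sum_{q\sim q'}|f_q-f_{q'}|.$$
Using Cauchy–Schwarz for $f-f_q$ on each $q$, and then (S6), we get
$$|U(f)|\le C\delta\Big(S_0(v)+\max_q\|U\|_{L^2(q)}\Big).$$
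Lemma 3.2(a), (S3) and (S4) give $\|S_0(v)\|_{\psi_2}\le C(\log\delta)^{3/4}$. By Jensen's inequality, each $\|U\|_{L^2(q)}$ has $\psi_2$ norm at most $C$. Their maximum thus has $\psi_2$ norm at most $C(\log\delta)^{1/2}$. ∎

### 4.4 The freedom in a whole zoning

**Proposition 4.4.** There is a random variable with expectation at most $Cw$ that bounds $S(\tilde u-u)$ for all admissible zonings.

*Proof.* Let $z_Q$ be the centre of $Q$. The function $\chi_{i,Q}=(\ell/\delta)(\varphi_i-\varphi_i(z_Q))$ satisfies the hypothesis of Lemma 4.3. Define
$$V_{i,Q}=\sup_{B\subseteq Q^*}\big(|U(B)|+|U(\chi_{i,Q}\mathbf 1_B)|\big),\qquad E_i=\frac{\delta}{\ell^2}\sum_{Q:\,Q^*\cap\operatorname{supp}\varphi_i\ne\emptyset}V_{i,Q},$$
with $B$ admissible. These variables do not depend on the zoning.

*Step 1: a deterministic bound.* Assign each zone to a cell that it meets. By the lower bound on areas, each cell receives at most $C$ zones. For $A\subseteq[M]^2$, put $\varphi_A=\sum_{i\in A}\varphi_i$. Writing $\langle\cdot\rangle_B$ for the average over $B$, we have
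$$\sum_{i\in A}(\tilde u_i-u_i)=\frac1\ell\sum_{\text{zones }B}\int_B(\langle\varphi_A\rangle_B-\varphi_A)\,U.$$
If $B$ is assigned to $Q$, then
$$\Big|\int_B(\langle\varphi_i\rangle_B-\varphi_i)U\Big|=\frac\delta\ell\,\big|\langle\chi_{i,Q}\rangle_B\,U(B)-U(\chi_{i,Q}\mathbf 1_B)\big|\le C\frac\delta\ell V_{i,Q}.$$

For $n\ge n_0$, the side of $Q^*$ is at most $\ell$. The nodes of $\mathbb Z^2$ whose tents meet $Q^*$ therefore form a rectangle of at most $4\times4$ nodes. Unless this rectangle contains an edge of $\partial A$, the function $\varphi_A$ is constant on $Q^*$, and the zones assigned to $Q$ contribute nothing.

The remaining terms involve only nodes within a bounded distance of $\partial A$. There are at most $C|\partial A|$ such nodes. Hence
$$S(\tilde u-u)\le2S_0(\tilde u-u)\le C\max_iE_i.$$

*Step 2: the maximum.* The sum defining $E_i$ has at most $C(\ell/\delta)^2$ terms. Lemma 4.3 gives $\mathbb EE_i\le Cw$.

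Put $r=\sqrt{\ell\delta}$, and define $V^r_{i,Q}$ and $E_i^r$ using $U^r$ in place of $U$. Then
$$\|V_{i,Q}-V^r_{i,Q}\|_{L^2}\le C\Big\|\int_{Q^*}|U-U^r|\Big\|_{L^2}\le C\delta^2/r.$$
Consequently $\|E_i-E_i^r\|_{L^2}\le C\sqrt{\delta/\ell}$ and $\|V^r_{i,Q}\|_{L^2}\le C\delta w$.

For each $Q$, the variables $V^r_{i,Q}$ and $V^r_{i,Q'}$ are independent for all but $C\ell/\delta$ cells $Q'$. Thus $\operatorname{Var}E_i^r\le Cw^2\delta/\ell$, and the same bound holds for $E_i$. Since $\delta/\ell=(M+1)/n$,
$$\mathbb E\max_iE_i\le\max_i\mathbb EE_i+\Big(\sum_i\operatorname{Var}E_i\Big)^{1/2}\le Cw\big(1+\sqrt{M^3/n}\big)\le Cw.\qquad∎$$

### 4.5 Proof of Theorem 4.1

By affine invariance and (F2), we may assume $m=0$ and $\Sigma_{XX}=\Sigma_{YY}=1$, at the cost of changing $K$. For a given zoning, $\hat\sigma(U)=S(\tilde u)/s_M$ is a seminorm on the span of $X$ and $Y$.

Combine Propositions 4.2 and 4.4 with (4.3), and sum over the possible values of $M$. This gives a variable $\Delta_0$, depending only on the field, such that for all admissible zonings
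$$\max_{U\in\{X,\,Y,\,X+Y,\,X-Y\}}|\hat\sigma(U)-\sigma(U)|\le\Delta_0,\qquad\mathbb E\Delta_0\le\frac{Cw}{(\log n)^{3/4}}.\tag{4.4}$$

Suppose $\Delta_0\le1/10$. We have $\hat\sigma\big(X/\hat\sigma(X)-X\big)=|1-\hat\sigma(X)|\le\Delta_0$, and likewise for $Y$. Since $S_\pm=\hat\sigma\big(X/\hat\sigma(X)\pm Y/\hat\sigma(Y)\big)$,
$$\big|S_\pm-\sqrt{2(1\pm\rho_\infty)}\big|\le3\Delta_0.$$
The function $(p,q)\mapsto(p^2-q^2)/(p^2+q^2)$ has bounded gradient outside the unit disc. It equals $\rho_\infty$ at the target point, which has norm $2$. Hence $|\hat\rho-\rho_\infty|\le C\Delta_0$.

If $\Delta_0>1/10$, the same bound follows from $|\hat\rho|\le1$. ∎

## 5 Optimality: opposite correlations on the same map

This section shows that a mapmaker can conceal the sign of any correlation smaller than a constant times the bound of Theorem 4.1. The concealment is exact, so neither the zone means nor the shapes of the zones reveal it. All constants in this section are absolute.

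### 5.1 Statement

**Theorem 5.1 (a common map).** There is $c_1>0$ with the following property in each of the three classes. Let $0<\rho<1$ satisfy
$$\frac{\rho}{\sqrt{1-\rho^2}}\le\frac{c_1w}{(\log n)^{3/4}}.\tag{5.1}$$
Then one can construct $(X,Y)\sim P_{\rho,0}$, $(X,Y')\sim P_{-\rho,0}$ and an admissible zoning into simple polygons on one probability space so that, with probability at least $1-2/n$,
$$\langle Y\rangle_B=\langle Y'\rangle_B+2\rho\langle X\rangle_D\quad\text{for every zone }B.$$

**Corollary 5.2.** Under (5.1), $\mathcal R(n,\delta)\ge\rho(1-3/n)$. Part (B) of the Main Theorem follows.

*Proof.* Let $\mu$ be uniform on $[0,1)$ and independent of the construction. Put $\mu'=\mu+2\rho\langle X\rangle_D$ modulo $1$. Then $\mu'$ is also uniform and independent of the construction. Since $\operatorname{Var}\langle X\rangle_D\le L^{-2}$, reduction modulo $1$ changes the value with probability at most $2/L\le1/n$.

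With probability at least $1-3/n$, the fields $(X,Y+\mu)$ and $(X,Y'+\mu')$ therefore give identical zonal data. The two expected errors of any statistic sum to at least $2\rho(1-3/n)$. Given $\mu$, the first experiment is $P_{\rho,\mu}$ with a mapmaker. Given $\mu'$, the second is $P_{-\rho,\mu'}$ with a mapmaker. This proves the bound.

Taking equality in (5.1) gives the lower bounds in (B). The upper bounds follow from Theorem 4.1 and from the constant statistic $0$. ∎

### 5.2 A coupling that never nearly agrees

We will need a gate on every one of about $2n^2$ edges, with no upper limit on $n$ in terms of $\delta$. A gate that works only with high probability is therefore insufficient.

**Lemma 5.3.** Let $N$ be a non-zero seminorm on a finite-dimensional Euclidean space. There is a coupling of two standard Gaussian vectors $g,g'$ such that
$$N(g-g')\ge\tfrac15\,\mathbb EN(g)\quad\text{almost surely}.$$

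*Proof.* Polar coordinates show that $N(g)$ has no atoms. Let $m_*$ be its median and $A=\{N<m_*/2\}$. Choose $t\ge m_*$ so that $A'=\{N>t\}$ has the same Gaussian measure as $A$.

If $g\in A$, draw $g'$ from the Gaussian law conditioned on $A'$. If $g\in A'$, draw it from the law conditioned on $A$. Otherwise set $g'=-g$. Both sets are symmetric, so $g'$ is standard Gaussian. In every case $N(g-g')\ge m_*/2$.

Let $v$ be the Lipschitz constant of $N$. By Hahn–Banach, $N$ dominates the absolute value of a linear functional of norm $v$. Hence $m_*\ge2v/3$. By (S1), $\mathbb EN(g)\le m_*+v\le5m_*/2$. ∎

### 5.3 Gates

Let $\mathcal E$ be the set of edges separating two cells. For $e\in\mathcal E$, let $Q_e^-$ be the cell to its left or below it, and $Q_e^+$ the other cell. For numbers or functions $J_e$, put
$$(\operatorname{div}J)_Q=\sum_{e:\,Q=Q_e^-}J_e-\sum_{e:\,Q=Q_e^+}J_e.$$

**Proposition 5.4.** In each class one can construct white noises $W,W'$, random admissible zonings $\{B_Q(t)\}_Q$ into simple polygons indexed by $t\in[-1,1]^{\mathcal E}$, and random functions $\omega_e(t):\mathbb R^2\to\{-1,0,1\}$ with the following properties. Here $G=a*(W-W')$.

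- **(G1)** $\mathbf 1_{B_Q(t)}=\mathbf 1_Q+(\operatorname{div}\omega(t))_Q$ almost everywhere.
- **(G2)** $\omega_e(t)$ depends on at most four coordinates of $t$, vanishes at $t=0$, and satisfies $\|\omega_e(t)-\omega_e(t')\|_1\le C\delta^2|t-t'|_\infty$.
- **(G3)** $G(Q)=0$ for every cell $Q$.
- **(G4)** $\pm G(\omega_e(t))\ge c\delta w$ whenever $t_e=\pm1$.

Only finitely many different families $(B_Q(\cdot),\omega_e(\cdot))$ occur.

**The common scheme.** Near $e$, use coordinates $(x,y)$ in which $e=[0,\delta]\times\{0\}$ and $Q_e^+$ lies in $\{y\ge0\}$. The origin is the lower or left endpoint of $e$.

We will choose a finite-dimensional space $\mathcal V_e\subset L^2$ and a seminorm on it. Its elements will be even in $y$ and have integral zero. Their supports will be disjoint for different edges, and the $1/2$-neighbourhoods of these supports will lie in $Q_e^-\cup Q_e^+$.

Let $g_e\in\mathcal V_e$ be the component of $W$ in $\mathcal V_e$. Couple it to $g_e'$ by Lemma 5.3, independently over the edges, and put
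$$W'=W+\sum_e(g'_e-g_e).$$
This is again a white noise. We have $G=\sum_eG_e$, where $G_e=a*(g_e-g'_e)$. Each $G_e$ is even in $y$, has integral zero and is supported in $Q_e^-\cup Q_e^+$. This proves (G3).

*Proof of Proposition 5.4 for convex zones.* For each $e$, move its origin by $t_e\delta/20$ in its $y$ direction. Each grid vertex receives at most one horizontal and one vertical displacement. Boundary vertices stay on their sides of $D$, and the corners do not move. Joining the displaced vertices gives a tiling by convex quadrilaterals $B_Q(t)$. Each has area at least $0.81\delta^2$ and perimeter less than $5\delta$.

Let $e$ run from $p$ to $q$ in the counterclockwise boundary of $Q_e^-$, and let $p',q'$ be the displaced endpoints. Define $\omega_e(t)$ as the winding number of the loop
$$p\to p'\to q'\to q\to p.$$
In the sum around a cell, the connecting segments cancel, and the loops along $\partial D$ are degenerate. This gives (G1). Moving $p'$ or $q'$ by $\varepsilon$ changes the winding number on a set of area at most $C\delta\varepsilon$. This gives (G2).

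Let $O,O_+,O_-$ be the discs of radius $\delta/200$ centred at $(\delta/4,0)$ and $(\delta/4,\pm\delta/8)$. Let $\mathcal V_e$ be spanned by
$$b_e=2\cdot\mathbf 1_O-\mathbf 1_{O_+}-\mathbf 1_{O_-},$$
with the $L^2$ norm as seminorm. Then $g_e-g_e'=\gamma_eb_e/\|b_e\|_2$, where $|\gamma_e|\ge1/7$.

For $\delta\ge100$, convolution with $a$ enlarges the radii to at most $\delta/100$. The support of $\omega_e(t)$ lies within $\delta/20$ of $e$ in each coordinate. Among all the enlarged discs of all the edges, it can therefore meet only the central disc of $e$.

If $t_e=1$, the displaced edge starts at height $\delta/20$ and ends at height at least $-\delta/20$. Over $0.24\delta\le x\le0.26\delta$, it has covered at most the fraction $0.31/0.9<0.35$ of its length. Its height there exceeds $0.015\delta$. So $\omega_e(t)$ is $1$ on the upper half of the enlarged central disc and $0$ on the lower half.

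The case $t_e=-1$ is symmetric, with value $-1$ on the lower half. Thus
$$G(\omega_e(t))=\pm\gamma_e\sqrt{|O|/6}\qquad(t_e=\pm1).$$
Reversing the parameter $t_e$ when $\gamma_e<0$ gives (G4). ∎

For the other two classes, the vertices stay fixed. Let
$$H_e=[\delta/4,3\delta/4]\times[-\delta/20,\delta/20].$$
Let $\Pi$ be the orthogonal projection onto the functions that are supported in $H_e$, even in $y$ and of integral zero.

Given a polygonal set $F$ in the upper half of $H_e$, let $F_t=F\cap\{y\le t\delta/20\}$. Put
$$\omega_e(t)=\begin{cases}\mathbf 1_{F_{t_e}},&t_e\ge0,\\-\mathbf 1_{F^\dagger_{|t_e|}},&t_e<0,\end{cases}\tag{5.2}$$
where $\dagger$ denotes reflection in $e$. This transfers part of one adjacent cell to the other.

**Lemma 5.5.** For unrestricted shapes, and for bounded perimeter, there is a finite family $\mathcal F$ of such sets with
$$\mathbb E\max_{F\in\mathcal F}W\big(\Pi(a*\mathbf 1_F)\big)\ge c\delta w.$$
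Moreover, any choice of one member on each edge defines, through (5.2) and (G1), an admissible zoning into simple polygons for every $t$.

*Proof.* All changes take place within $\delta/20$ of the cell boundaries, so the diameter and area conditions always hold.

*Unrestricted shapes.* Take the teeth $[4i,4i+1]\times[0,\delta/25]$ for integers $i$ with $3\delta/8\le4i\le5\delta/8$. Beside them lie the unit squares
$$q=[4i+1,4i+2]\times[2j,2j+1],\qquad j\ge1,\quad2j+1\le\delta/25.$$
There are at least $c\delta^2$ of these squares. Let $\mathcal F$ consist of the unions of all the teeth with any selection of the squares. The resulting zones are simple polygons, also after truncation.

The function $a*\mathbf 1_q$ has integral one and is supported in a square of area four inside the upper half of $H_e$. Hence
$$\|\Pi(a*\mathbf 1_q)\|_2^2\ge\tfrac18-|H_e|^{-1}\ge\tfrac19.$$
Select $q$ exactly when $W(\Pi(a*\mathbf 1_q))>0$. Each square contributes at least $c$ in expectation, and the teeth contribute zero.

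*Bounded perimeter, Step 1: the curves.* Let $I_0=[3\delta/8,5\delta/8]$ and $h_0(x)=(\delta/40-\operatorname{dist}(x,I_0))_+$. Put
$$\nu=\lfloor\tfrac12\log_{16}\delta\rfloor,\qquad\kappa=\nu^{-1/2},\qquad\lambda_j=16^{-j}\delta/4.$$
For $0\le j<\nu$, divide $I_0$ into intervals of length $\lambda_j\ge\sqrt\delta$, called the intervals of level $j$.

Let $\tau$ be the piecewise linear function with values $0,\frac14,-\frac14,0$ at $0,\frac14,\frac34,1$, and zero outside $[0,1]$. Let $\tau_I$ be $\tau$ with its argument rescaled to $I$. For signs $\varepsilon_I$, set
$$h_{j+1}=h_j+\kappa\lambda_j\sum_{I\text{ of level }j}\varepsilon_I\tau_I,\qquad F(\varepsilon)=\{0<y<h_\nu(x)\}.$$
Let $\mathcal F$ consist of these sets.

We have $|h_j-h_0|\le\kappa\delta/15$. For large $\delta$, all the curves therefore have heights in $[\delta/80,3\delta/80]$ over $I_0$. The derivatives of $h_0$ and of the $\tau_I$ are mutually orthogonal, so
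$$\int(h_\nu')^2=\delta/20+\nu\kappa^2\delta/4=0.3\,\delta.$$
Each edge gains at most $0.15\delta$ in length, and truncation only shortens it. The zones are simple polygons with perimeter at most $4.6\delta$.

*Step 2: disjoint test regions.* For $I$ of level $j$, put
$$T_I^\pm=\{(x,y):\ \pm\tau_I(x)\ge1/8,\ |y-h_j(x)|\le\kappa\lambda_j/16\}.$$
Each has area $\kappa\lambda_j^2/32$ and depends only on signs of earlier levels.

For $j'>j$ we have $|h_{j'}-h_{j+1}|\le\kappa\lambda_j/60$. Every later curve thus passes above $T_I^{\varepsilon_I}$ and below $T_I^{-\varepsilon_I}$, with vertical clearance at least $\kappa\lambda_j/25$. Later test regions lie within vertical distance $\kappa\lambda_j/256$ of a later curve. So, for each choice of signs, all the test regions are disjoint.

The Lipschitz constant of $h_\nu$ is at most $\sqrt\nu$, whereas the clearance is at least $\sqrt{\delta/\nu}/25$. For large $\delta$, all test regions are therefore more than $1/2$ away from the boundary of $F(\varepsilon)$. It follows that $a*\mathbf 1_{F(\varepsilon)}$ equals $1$ on $T_I^{\varepsilon_I}$. It equals $0$ on $T_I^{-\varepsilon_I}$ and on both reflected regions.

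Let $f_I$ be the even extension of $\mathbf 1_{T_I^+}-\mathbf 1_{T_I^-}$, normalized in $L^2$. For each choice of signs, the $f_I$ are orthonormal and lie in the range of $\Pi$, and
$$\big\langle f_I,\Pi(a*\mathbf 1_{F(\varepsilon)})\big\rangle=\tfrac12\varepsilon_I|T_I^+|^{1/2}.$$

*Step 3: choosing the signs.* Level by level, observe $\xi_I=W(f_I)$ and set $\varepsilon_I=\operatorname{sign}\xi_I$. Each $f_I$ is determined by earlier observations and is orthogonal to the earlier test functions. By induction, the $\xi_I$ are independent standard normals. Given all of them, $W$ is still a centred white noise on the orthogonal complement of the $f_I$. Therefore
$$\mathbb E\,W\big(\Pi(a*\mathbf 1_{F(\varepsilon)})\big)=\tfrac12\sum_I|T_I^+|^{1/2}\,\mathbb E|\xi_I|=c\,\nu\sqrt\kappa\,\delta=c\,\nu^{3/4}\delta.$$
Since $\nu\asymp\log\delta$, this proves the claim. ∎

*Proof of Proposition 5.4 for the other two classes.* Take
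$$\mathcal V_e=\operatorname{span}\{\Pi(a*\mathbf 1_F):F\in\mathcal F\},\qquad N(g)=\max_{F\in\mathcal F}|\langle g,a*\mathbf 1_F\rangle|.$$
By Lemmas 5.3 and 5.5, on every edge there is almost surely an $F\in\mathcal F$ with $|G_e(F)|\ge c\delta w$. Use the first such $F$ in (5.2). Then (G1) and (G2) hold by construction.

Only $G_e$ is non-zero on $H_e$, and it is even in $y$. Hence $G(\omega_e(t))=\pm G_e(F)$ when $t_e=\pm1$. Reversing $t_e$ if necessary gives (G4). ∎

### 5.4 Proof of Theorem 5.1

Take the objects of Proposition 5.4 and an independent white noise $W_1$. With $s=\sqrt{1-\rho^2}$, put
$$X=a*W_1,\qquad Y=\rho X+s\,a*W,\qquad Y'=-\rho X+s\,a*W'.$$
These fields have the required laws. Write $X^\circ=X-\langle X\rangle_D$. We must find $t$ such that
$$\Gamma:=Y-Y'-2\rho\langle X\rangle_D=2\rho X^\circ+sG$$
integrates to zero over every $B_Q(t)$.

**Step 1: the required transfers.** The Gaussian vector $(X(Q)/\delta)_Q$ has covariance at most $I$, because convolution with $a$ is a contraction on $L^2$. Apply Lemma 3.3(b),(c) with $M=n$. With probability at least $1-1/n$, there is a flow $J$ with
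$$(\operatorname{div}J)_Q=X^\circ(Q),\qquad\max_e|J_e|\le C\delta(\log n)^{3/4}.$$

**Step 2: the effect of moving the boundaries on $X$.** Condition on the family $\omega$, which is independent of $X$. By (G2), the process $t\mapsto X(\omega_e(t))$ is indexed by a cube of dimension at most four. Its increments have $\psi_2$ norm at most $C\delta|t-t'|_\infty^{1/2}$. By (S2), the supremum of its absolute value has $\psi_2$ norm at most $C\delta$.

The same bound holds for $\delta^2\langle X\rangle_D$. A union bound over the edges gives, with probability at least $1-1/n$,
$$\max_e\sup_t|X^\circ(\omega_e(t))|\le C\delta(\log n)^{1/2}.$$

**Step 3: setting the gates.** On both events, define the continuous map
$$\Phi_e(t)=2\rho\big(J_e+X^\circ(\omega_e(t))\big)+s\,G(\omega_e(t)).$$
By (G4), on the face $t_e=\pm1$,
$$\pm\Phi_e(t)\ge c\,s\,\delta w-C\rho\,\delta(\log n)^{3/4}>0,$$
provided $c_1$ in (5.1) is small enough. By (S7), $\Phi$ has a zero $t^*$. Properties (G1) and (G3) now give
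$$\Gamma(B_Q(t^*))=2\rho X^\circ(Q)+\big(\operatorname{div}\Gamma(\omega(t^*))\big)_Q=(\operatorname{div}\Phi(t^*))_Q=0.$$

To make the choices measurable, take the feasible flow of least Euclidean norm and the lexicographically first zero. Outside the two events, take $t^*=0$. ∎

## 6 Uniqueness: only frequency zero survives

This section identifies the parameters that can be recovered whatever the scale and boundaries of the zones. Let $\mathcal P=\bigcup_K\mathcal P_K$.

A real parameter $\theta$ on $\mathcal P$ is **frame independent** if there is a statistic $\hat\theta$ such that, for every $P\in\mathcal P$ and $\varepsilon>0$,
$$\lim_{n\to\infty}\ \sup_{\delta\ge\delta_0}\ \sup_{\text{mapmakers}}\Pr\big(|\hat\theta-\theta(P)|>\varepsilon\big)=0,$$
where the mapmakers use admissible convex zonings. It is **unit free** if increasing affine changes of $X$ and of $Y$ leave it unchanged. A field is **non-degenerate** if $\Sigma$ is invertible.

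**Theorem 6.1.**

(a) Every continuous function of $(m,\Sigma)$ is frame independent.

(b) A frame-independent parameter agrees on any two non-degenerate Gaussian fields in $\mathcal P$ with the same $(m,\Sigma)$.

(c) On non-degenerate Gaussian fields, a unit-free frame-independent parameter is a function of $\rho_\infty$.

*Proof.* (a) The overall mean $\langle Z\rangle_D$ is determined by the zonal data. By Lemma 3.2, it estimates $m$ with expected error $O(1/L)$. Propositions 4.2 and 4.4 with $w=1$ show that $S(\tilde u)/s_M$ estimates $\sigma(U)$ uniformly in $\delta$ and the zoning. The choices $U=X,\,Y,\,X+Y$ determine $\Sigma$.

(b) Let $P,P'$ be the two laws, and suppose $|\theta(P)-\theta(P')|=3\varepsilon>0$. Fix $n$ so large that, under either law and for every $\delta$, the error exceeds $\varepsilon$ with probability less than $1/4$.

Use the cells as zones. The vector $((Z-m)(Q)/\delta)_Q$ is centred Gaussian, with covariance blocks
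$$\int\operatorname{Cov}(Z(h),Z(0))\,\frac{|Q\cap(Q'+h)|}{\delta^2}\,dh.$$
By dominated convergence, its covariance tends to the invertible matrix $I\otimes\Sigma$ as $\delta\to\infty$, under both laws. The total variation distance between the two laws of the zonal data therefore tends to zero.

However, the event $|\hat\theta-\theta(P)|\le\varepsilon$ has probability above $3/4$ under $P$ and below $1/4$ under $P'$. This is a contradiction.

(c) Normalize so that $m=0$ and $\Sigma_{XX}=\Sigma_{YY}=1$, and apply (b). ∎

In particular, the fine-scale correlation is not frame independent. Translating $Y$ in (3.1) by a unit vector preserves $(m,\Sigma)$ and changes that correlation from $\rho$ to $0$.

## 7 Discussion

### 7.1 Main contributions

Tobler's programme can be carried out for association between stationary planar fields. The quantity it recovers is the zero-frequency coherence, and the optimal error is known up to constants for three standard constraints on zones.

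This is compatible with the impossibility theorem of Huang (2026a). The statistic (4.2) uses the positions of the zones, and its invariance is asymptotic and restricted to zones of controlled size and shape.

### 7.2 Implications for spatial analysis

1. **Knowing that the zoning ignored the data is valuable.** In model (3.1) with a fixed grid, whitening the cell totals gives about $n^2$ independent pairs and an error of order $1/n$. If each grid vertex may move by $\delta/20$ in each coordinate after the data are seen, the best possible error has order $(\log n)^{-3/4}$.

2. **Compactness criteria give different protection.** Convexity permits consistent estimation at every scale. A bound on the isoperimetric ratio, such as a minimum Polsby–Popper score, permits it at the thresholds considered here only when zone size grows more slowly than every power of the number of zones.

3. **Intrinsic correlation makes the fine-scale correlation recoverable.** Under that model it equals $\rho_\infty$, so Theorem 4.1 recovers it from convex zones that may be arbitrarily large and data dependent. Theorem 5.1 shows that assuming the model does not improve the rate.

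### 7.3 Limitations

The results concern the plane, stationary short-memory fields, area weights and zones of comparable size. The uniqueness statement is proved for Gaussian fields. The constants, the thresholds $n_0,\delta_0$ and the exponent $1/60$ in the choice of $M$ have not been optimized, and no numerical study is reported. The statistic establishes what is attainable asymptotically; its use on maps of realistic size would need separate calibration.
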